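# Exact Conditions for the Complementary Unboundedness of Dual Convex Programs in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark proved that if either of two dual linear programs in inequality form is feasible, then one of them has an unbounded feasible set. Peterson extended this to the minimization of a closed convex function over a closed convex cone in Euclidean space, under a sufficient regularity condition. We replace that condition by a necessary and sufficient one: in finite dimensions the conclusion fails exactly when the cone is a vector space and the problem splits in an explicit way.

We also determine, in every real Banach space, exactly which cones allow each of the three possible kinds of failure for some closed convex objective. Both feasible sets can be nonempty and bounded if and only if the cone is a vector space or is linked to its dual cone by a double limit condition. In a reflexive space that condition says that neither cone is weakly locally compact. A nonzero Banach space contains a cone for which the conclusion holds for every objective if and only if the space is reflexive.

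## 1. Introduction

Clark's theorem [5] was carried over to posynomial programming by Avriel and Williams [4]. Peterson [17] showed that it is false for general convex programs, and proved it in finite dimensions whenever one of the two problems is "regular". Duffin [7] treated ordinary convex programs and their Lagrangian duals, showing that a nonempty bounded primal feasible set forces an unbounded dual feasible set and a zero duality gap. Conic linear versions of this Clark–Duffin theorem in Euclidean spaces are due to Schurr, Tits and O'Leary [21] and to Ajayi, Gupte, Khademi and Schaefer [1]. Ernst and Volle [8] generalized the assertion about the gap.

As regards unboundedness, these results give sufficient conditions. Here we give necessary and sufficient conditions, without assuming finite dimension, separability or reflexivity. The finite-dimensional case, which is the elementary part of the result, contains Peterson's proposition. The main work is the classification of cones in infinite dimensions, which to our knowledge is new.

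Several older ideas enter. Local compactness is the classical hypothesis in the separation theorems of Klee [13] and Dieudonné [6]. Our principal construction is an analogue, for cones, of the quasi-complements of Murray [16] and Mackey [15]. The escaping sequences defined below are a one-sided version of the Saxon–Wilansky criterion for separable quotients [20]; see also [9].

Section 2 states the result and Section 3 translates it into other formulations of duality. Appendix A proves the positive assertions, and Appendix B constructs the counterexamples that make them exact. Standard facts of convex analysis [22] and Banach space theory [2] are used freely.

Throughout, $E$ is a real Banach space with closed unit ball $\mathbb B$. Boundedness refers to the norm, and *closed* means weak\* closed for subsets of $E^*$. A nonempty convex set $A\subseteq E$ has indicator function $\delta_A$, support function $\sigma_A$, and recession and barrier cones
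$$0^+A=\{u\mid A+tu\subseteq A\text{ for all }t\ge0\},\qquad \operatorname{bar}A=\{y\in E^*\mid\sigma_A(y)<\infty\}.$$
The polar of a cone $K$ is $K^\circ=\{y\mid\langle k,y\rangle\le0\text{ for all }k\in K\}$.

## 2. The Main Result

Let $X\subseteq E$ be a nonempty closed convex cone. The letter $g$ always denotes a lower semicontinuous convex function $E\to(-\infty,\infty]$ with nonempty domain $C$. Put
$$Y=\{y\in E^*\mid\langle x,y\rangle\ge0\text{ for all }x\in X\},\qquad h(y)=\sup_{x\in C}\,[\langle x,y\rangle-g(x)],$$
and let $D$ be the domain of $h$.

**PROBLEM $\mathcal A$.** Minimize $g$ over the feasible set $S=X\cap C$.

**PROBLEM $\mathcal B$.** Minimize $h$ over the feasible set $T=Y\cap D$.

We say that *complementary unboundedness holds* if $S$ and $T$ are both empty or at least one of them is unbounded. This is the conclusion of Peterson's proposition. It can fail in three ways: both sets are nonempty and bounded, or one of the two is nonempty and bounded while the other is empty.

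The first definition describes an obstruction that exists in every dimension.

**DEFINITION.** The function $g$ is *cylindrical along* a closed subspace $K$ if, for some $r\geq0$,
$$C\subseteq K+r\mathbb B\qquad\text{and}\qquad g(c+k)\le g(c)+r\|k\|\quad(c\in C,\ k\in K).$$
Problem $\mathcal A$ *splits* if $X$ is a vector space and $g$ is cylindrical along a closed subspace $K$ with $E=X\oplus K$. Problem $\mathcal A$ is *qualified* if $0\in\operatorname{int}(C-X)$.

The second definition concerns only the cone.

**DEFINITION.** A sequence $(u_n)$ of unit vectors in $E$ or in $E^*$ is *escaping* if the closed convex cones generated by its tails $\{u_m\mid m\ge n\}$ have intersection $\{0\}$. The cone $X$ is *linked* if there are escaping sequences $(x_m)$ in $X$ and $(y_n)$ in $Y$ such that
$$\lim_{n\to\infty}\ \limsup_{m\to\infty}\ \langle x_m,y_n\rangle=0.\tag{1}$$

**Proposition.** *Let $X$ be a nonempty closed convex cone in a real Banach space $E$.*

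1. *Suppose that $X$ is not linked, or that problem $\mathcal A$ is qualified. Then $S$ and $T$ are both nonempty and bounded if and only if problem $\mathcal A$ splits.*
2. *There is a $g$ for which $S$ and $T$ are both nonempty and bounded if and only if $X$ is a vector space or is linked.*
3. *There is a $g$ for which $S$ is nonempty and bounded and $T$ is empty if and only if $X\ne E$ and $X$ contains an escaping sequence.*
4. *There is a $g$ for which $T$ is nonempty and bounded and $S$ is empty if and only if $X\ne\{0\}$ and $Y$ contains an escaping sequence.*

*In parts 2–4, $g$ can be taken to be a continuous linear function restricted to a translate of a closed convex cone.*

The proof occupies the two appendices. Part 1 classifies individual problems, while parts 2–4 classify cones. We do not describe every exceptional objective for the cones in parts 2–4.

Three facts make escaping sequences easy to recognize.

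**(A)** Subsequences of escaping sequences are escaping. An escaping sequence in $E$ has no nonzero weak cluster point, and an escaping sequence in $E^*$ is weak\* null.

Indeed, a cluster point lies in every tail cone, and the dual unit ball is weak\* compact.

**(B)** Unit vectors $y_n\in E^*$ form an escaping sequence if and only if the convex cone
$$P=\{v\in E\mid\langle v,y_n\rangle\le0\text{ for all large }n\}$$
is dense in $E$.

Indeed, by the bipolar theorem, $P^\circ$ is the intersection of the tail cones.

**(C)** If $(z_j)$ is a bounded sequence in $E$ with $\inf\|z_j\|>0$ and no nonzero weak cluster point, then $(z_j/\|z_j\|)$ has an escaping subsequence.

To see this, first make $\|z_j\|$ converge. The normalized sequence then has no nonzero weak cluster point. By the Kadec–Pełczyński theorem [2, Theorem 1.5.6], a set of unit vectors contains a basic sequence unless its weak closure is weakly compact and omits $0$. So there is a basic subsequence, and the closed linear spans of its tails have intersection $\{0\}$.

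The same theorem and fact (A) show that $X$ contains no escaping sequence exactly when the weak closure of its set of unit vectors is weakly compact and omits $0$, that is, when $X$ is *weakly locally compact*. Such a cone is not linked. Neither is a cone with an interior point $x_0$, because then $\langle x_0,y\rangle\ge\varepsilon\|y\|$ on $Y$ for some $\varepsilon>0$. In contrast, the positive cones of $c_0$, $\ell^p$ and $L^p[0,1]$, for $1\le p<\infty$, are linked: use normalized indicators of disjoint sets for both sequences.

In the terminology of [17], problem $\mathcal A$ is *regular* if $X\cap0^+C\ne\{0\}$, or if $X$ and $0^+C$ are not both vector spaces and $(0^+C)^\circ\subseteq\operatorname{bar}C$. Regularity of problem $\mathcal B$ is defined in the same way from $Y$ and $D$.

**Corollary 1.** *If $E$ is finite-dimensional, complementary unboundedness holds if and only if problem $\mathcal A$ does not split. In particular, it holds whenever $X$ is not a vector space, and whenever one of the two problems is regular.*

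**Proof.** There are no escaping sequences, so the equivalence follows from parts 1, 3 and 4. If problem $\mathcal A$ splits along $K$, Theorem 1 of Appendix A gives $C=S+K$ and $D=T+K^\perp$, with $S$ and $T$ nonempty and bounded. Thus $0^+C=K$ and $0^+D=K^\perp$ are vector spaces complementary to $X$ and $Y$ respectively, and neither problem is regular. q.e.d.

Counterexample 6 shows that regularity is strictly stronger than the absence of splitting.

**Corollary 2.** *Let $E$ be reflexive. There is no $g$ for which $S$ and $T$ are both nonempty and bounded if and only if $X$ is not a vector space and at least one of $X$ and $Y$ is weakly locally compact.*

**Proof.** Escaping sequences in $X$ are weakly null, so (1) is automatic. The description of weak local compactness given above applies to both $X$ and $Y$. Now use part 2. q.e.d.

Without reflexivity, condition (1) cannot be dropped from the definition of a linked cone; see Counterexample 5.

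**Corollary 3.** *Complementary unboundedness holds for every $g$ if and only if $X$ is not a vector space, $E$ is reflexive, and both $X$ and $Y$ are weakly locally compact. Every nonzero reflexive space contains such a cone.*

**Proof.** By parts 2–4, the property holds exactly when $X$ is not a vector space and neither $X$ nor $Y$ contains an escaping sequence. For the equivalence it remains to show that this forces reflexivity.

Since $X^\perp\subseteq Y$, Lemma 3 of Appendix B, applied to $E/\overline{X-X}$, shows that $X-X+N$ is dense for some finite-dimensional subspace $N$. Let $g$ be the gauge of the weakly compact convex set
$$W=(X\cap\mathbb B)-(X\cap\mathbb B)+(N\cap\mathbb B).$$
Then $C-X=C=X-X+N$ is a dense subspace. By Theorem 2 of Appendix A the problem is qualified, so $E=C=\bigcup_n nW$. Baire's theorem gives $W$ an interior point, and hence $E$ is reflexive.

In a nonzero reflexive space, take a unit functional $f$ and $X=\{x\mid\|x\|\le2\langle x,f\rangle\}$. This cone has an interior point, is weakly locally compact, and is not a vector space. q.e.d.

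## 3. Other Formulations

Each formulation below comes from a particular choice of $X$ and $g$. The choices in 3.2 and 3.3 are those of [17].

### 3.1. The Conic Linear Formulation

Let $M:E_1\to E_2$ be a bounded operator between Banach spaces, and let $Q_i\subseteq E_i$ be closed convex cones with dual cones $Q_i^+=-Q_i^\circ$. For $b\in E_2$ and $c\in E_1^*$, the primal and dual feasible sets are
$$\{u\in Q_1\mid Mu-b\in Q_2\}\qquad\text{and}\qquad\{\lambda\in Q_2^+\mid c-M^*\lambda\in Q_1^+\}.$$
Take $X=Q_1\times Q_2$, and let $g(u,v)=\langle u,c\rangle$ on the domain $v=Mu-b$. Then $D=\{(c-M^*\lambda,\lambda)\mid\lambda\in E_2^*\}$, so $S$ and $T$ are graphs of continuous affine maps over the two feasible sets.

Hence these sets are never both nonempty and bounded when $Q_1\times Q_2$ is neither a vector space nor linked. In finite dimensions, complementary unboundedness holds as soon as one of the $Q_i$ is not a vector space.

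### 3.2. The Fenchel–Rockafellar Formulation

Let $E=E_1\times E_2$ be finite-dimensional, let $X$ be the graph of a linear map $M:E_1\to E_2$, and let $g(u,v)=g_1(u)+g_2(v)$, with each $g_i$ closed, proper and convex. If $g$ is cylindrical along $K$, then $K=0^+C$ is a product $K_1\times K_2$. Such a product is a complement of $X$ exactly when $(k_1,k_2)\mapsto k_2-Mk_1$ maps it bijectively onto $E_2$.

By Corollary 1, complementary unboundedness therefore fails if and only if each $g_i$ is cylindrical along a subspace $K_i$, and $M$ maps $K_1$ bijectively onto a complement of $K_2$.

### 3.3. The Rockafellar and Ordinary Lagrangian Formulations

Let $X=\mathbb R^p\times\{0\}\subseteq\mathbb R^p\times\mathbb R^q$. By Corollary 1, complementary unboundedness fails if and only if the perturbation function $g$ is cylindrical along $\{(Lu,u)\mid u\in\mathbb R^q\}$ for some linear map $L$.

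For an ordinary program, let $G_0,\dots,G_q$, with $q\ge1$, be closed proper convex functions with a common domain. Let $g(z,u)=G_0(z)$ on the set where $G_i(z)+u_i\le0$ for $i=1,\dots,q$. Then $0^+C$ contains $(0,-e_1)$ but not $(0,e_1)$, so the problem never splits. This recovers the unboundedness assertion of Duffin [7].

## Appendix A

We prove part 1 of the Proposition and the "only if" halves of parts 2–4. Write
$$d(u)=\operatorname{dist}(u,X),\qquad F_k=\{c\in k\mathbb B\mid g(c)\le k\},\qquad V_k=F_k-X.$$
We use only positive integers $k$ for which $F_k\neq\emptyset$. The sets $F_k$ are closed, bounded and convex, and the sets $V_k$ increase to $C-X$.

Since $h(y+b)\le h(y)+\sigma_C(b)$, we have, as in [17, Lemma 3],
$$D+\operatorname{bar}C\subseteq D.\tag{2}$$

The sandwich theorem places a continuous affine function between a proper convex function and any finite continuous concave minorant of it. Consequently, for a proper convex function $\psi$ and $\beta\ge0$,
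$$\psi\ge-\alpha-\beta d\quad\Longrightarrow\quad\psi\ge-\alpha+\langle\cdot,y\rangle\ \text{ for some }y\in Y.\tag{3}$$
Indeed, the intermediate affine function is at least $-\alpha$ on $X$. So its linear part lies in $Y$ and its constant term is at least $-\alpha$.

The first lemma and the error bound (4) below use the standard open mapping and error bound arguments for convex systems; compare Robinson [19].

**Lemma 1.** *If problem $\mathcal A$ is qualified, then $\varepsilon\mathbb B\subseteq V_k$ for some $k$ and some $\varepsilon>0$. If it is not qualified, then for every $k$ and every $\varepsilon>0$ there is a unit vector $y\in Y$ with $\sigma_{V_k}(y)\le\varepsilon$.*

**Proof.** We first show that $2\varepsilon\mathbb B\subseteq\overline{V_k}$ implies $\varepsilon\mathbb B\subseteq V_k$. Given $u\in\varepsilon\mathbb B$, successively choose $c_j\in F_k$ and $x_j\in X$ with
$$\Big\|u-\sum_{j=1}^n2^{-j}(c_j-x_j)\Big\|\le2^{-n}\varepsilon.$$
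The series $\sum2^{-j}c_j$ converges in $F_k$. Hence $\sum2^{-j}x_j$ converges in $X$, and $u\in V_k$.

If the problem is qualified, Baire's theorem gives an interior point $u$ of some $\overline{V_k}$. After enlarging $k$, we have $-tu\in V_k$ for some $t>0$. Thus $0$ is interior to $\overline{V_k}$, and so to $V_k$.

If the problem is not qualified, then $0$ is interior to no $\overline{V_k}$. Separate a point of $\varepsilon\mathbb B\setminus\overline{V_k}$ from $\overline{V_k}$ by a unit functional $y$. Then $\sigma_{V_k}(y)\le\varepsilon$, and the finiteness of this number forces $y\in Y$. q.e.d.

The first theorem settles the qualified case.

**Theorem 1.** *If problem $\mathcal A$ is qualified and $S$ is bounded, then $T$ is nonempty. If $T$ is also bounded, the problem splits. Conversely, if the problem splits along $K$, then $S$ and $T$ are nonempty and bounded, $C=S+K$, and $D=T+K^\perp$.*

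**Proof.** Let $S\subseteq r\mathbb B$ and $\varepsilon\mathbb B\subseteq V_k$. Take $c\in C$ and $x\in X$, and put $t=\|c-x\|$. If $t>0$, write $-\varepsilon(c-x)/t=c'-x'$ with $c'\in F_k$ and $x'\in X$. Then
$$\frac{\varepsilon c+tc'}{\varepsilon+t}=\frac{\varepsilon x+tx'}{\varepsilon+t}\in S,$$
so $\varepsilon\|c\|\le(\varepsilon+t)r+tk$. This inequality also holds when $t=0$. Therefore
$$\|c\|\le r+\frac{r+k}{\varepsilon}\,d(c)\qquad(c\in C).\tag{4}$$
Applying (3) to $\psi=\delta_C-\langle\cdot,f\rangle$, we find that
$$\text{for each }f\in E^*\text{ there is }y\in Y\text{ with }\sigma_C(f+y)\le r\|f\|.\tag{5}$$
Choose $f$ with $-f\in D$. Then $y=-f+(f+y)\in T$ by (2), so $T$ is nonempty.

Now suppose that $T$ is bounded, and put $N=\operatorname{bar}C$. By (2), $N\cap Y=\{0\}$. We draw three consequences.

- If $f\in Y$, then $f+y=0$ in (5). So $Y$ is a vector space. Hence so is $X$, and $Y=X^\perp$.
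- By (5), $E^*=N+Y$. Given $b\in N$, write $-b=b'+y$ with $b'\in N$ and $y\in Y$. Then $b+b'\in N\cap Y$, so $-b\in N$. Thus $N$ is a vector space and $E^*=N\oplus X^\perp$.
- If $f\in N$, then $y=0$ in (5). So the unit ball of $N$ is the weak\* closed set $\{f\mid\|f\|\le1,\ \sigma_C(f)\le r\}$.

By the Krein–Šmulian theorem, $N=K^\perp$ for a closed subspace $K$ of $E$. The last item gives $\operatorname{dist}(c,K)\le r$ for all $c\in C$. The restriction map $K^\perp\to X^*$ is bijective, and it is the adjoint of the natural map $X\to E/K$. That map is therefore an isomorphism, and $E=X\oplus K$.

By (2), $D=T+K^\perp$. Since $g$ is the conjugate of $h$, it follows that
$$g(c+u)\le g(c)+\|u\|\sup_{y\in T}\|y\|\qquad(c\in C,\ u\in K).$$
Thus the problem splits.

Conversely, suppose that the problem splits along $K$, with constant $r$. Then $C+K=C$, so $C=S+K$ and $C-X=E$. The projections associated with $E=X\oplus K$ are continuous, so $S\subseteq X\cap(K+r\mathbb B)$ is bounded. By the first assertion, $T$ is nonempty.

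Each $y\in T$ vanishes on $X$. For fixed $c\in C$ it also satisfies
$$\langle c+u,y\rangle\le h(y)+g(c)+r\|u\|\qquad(u\in K),$$
so its restriction to $K$ has norm at most $r$. Hence $T$ is bounded. Finally, $K^\perp\subseteq\operatorname{bar}C$ and $E^*=Y\oplus K^\perp$, so (2) gives $D=T+K^\perp$. q.e.d.

The next theorem produces an escaping sequence in the dual cone.

**Theorem 2.** *If $C-X$ is dense and problem $\mathcal A$ is not qualified, then $Y$ contains an escaping sequence $(y_n)$ with $\limsup_n\sigma_{F_k}(y_n)\le0$ for every $k$.*

**Proof.** At step $n$, choose in turn:

- an integer $k_n\ge n$ with $w_1,\dots,w_{n-1}\in V_{k_n}$;
- by Lemma 1, a unit vector $y_n\in Y$ with $\sigma_{V_{k_n}}(y_n)\le8^{-n}$;
- by density, a vector $w_n\in(C-X)\cap\mathbb B$ with $\langle w_n,y_n\rangle\le-1/2$.

The assertion about $\sigma_{F_k}$ follows because $F_k\subseteq V_{k_n}$ for $n\ge k$. Put $e=\sum_{j\ge1}4^{-j}w_j$. Then
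$$\langle e,y_n\rangle\le8^{-n}-\tfrac12\,4^{-n}+\tfrac13\,4^{-n}.$$
For $v\in C-X$ and $\tau>0$, we obtain
$$\langle v+\tau e,y_n\rangle\le(1+\tau)8^{-n}-\tfrac\tau6\,4^{-n}<0$$
for all large $n$. The vectors $v+\tau e$ are dense in $E$, so fact (B) applies. q.e.d.

Escaping sequences in the primal cone come from unbounded level sets.

**Lemma 2.** *Let $S$ be bounded and let $s\in S$. Suppose that $\sup_jg(c_j)<\infty$, $\|c_j\|\to\infty$ and $d(c_j)/\|c_j\|\to0$. Then $X$ contains an escaping sequence $(x_m)$ with $\operatorname{dist}(s+x_m,F_k)\to0$ for some $k$.*

**Proof.** Let $\gamma$ be an upper bound for $g(s)$ and all the $g(c_j)$, and put $u_j=(c_j-s)/\|c_j-s\|$ for large $j$. Since $d(u_j)\to0$, there are unit vectors $x_j\in X$ with $\|x_j-u_j\|\to0$. For each $t\ge0$, convexity gives $g(s+tu_j)\le\gamma$ for all large $j$. The case $t=1$ gives the assertion about $F_k$.

A weak cluster point $u$ of $(x_j)$ lies in $X$. By weak lower semicontinuity, $g(s+tu)\le\gamma$ for all $t\ge0$. Since $S$ is bounded, $u=0$. Now apply fact (C). q.e.d.

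The last theorem treats the three kinds of failure.

**Theorem 3.**

(a) *If $S$ is nonempty and bounded and $T$ is empty, then $X\ne E$ and $X$ contains an escaping sequence.*

(b) *If $T$ is nonempty and bounded and $S$ is empty, then $X\ne\{0\}$ and $Y$ contains an escaping sequence.*

(c) *If $S$ and $T$ are nonempty and bounded and problem $\mathcal A$ is not qualified, then $X$ is linked.*

**Proof.** (a) By Theorem 1 the problem is not qualified, so $X\ne E$. Since $T$ is empty, (3) shows that for every positive integer $j$ there is $c_j$ with $g(c_j)<-j-j\,d(c_j)$. The function $g$ has a continuous affine minorant, so $g\ge-\alpha-\beta\|\cdot\|$ for some $\alpha,\beta>0$. Thus
$$j+j\,d(c_j)<\alpha+\beta\|c_j\|.$$
Hence $\|c_j\|\to\infty$ and $d(c_j)/\|c_j\|\to0$, and Lemma 2 applies.

For (b) and (c), consider the convex function $\pi(u)=\inf_{x\in X}g(u+x)$. Its conjugate is $h+\delta_Y$, whose domain is the nonempty set $T$. By the Fenchel–Moreau theorem, the lower semicontinuous hull of $\pi$ has at $v$ the value
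$$\sup_{y\in T}\,[\langle v,y\rangle-h(y)]\le g(c)+\|v-c\|\sup_{y\in T}\|y\|<\infty,$$
where $c$ is any point of $C$. So for every $v\in E$ there are $c_j\in C$ and $z_j\in X$ with
$$c_j-z_j\to v,\qquad\sup_jg(c_j)<\infty.\tag{6}$$
In particular, $C-X$ is dense. In both (b) and (c) the problem is not qualified, so Theorem 2 supplies an escaping sequence $(y_n)$ in $Y$.

(b) If $X=\{0\}$, then (6) with $v=0$ and lower semicontinuity give $0\in S$, a contradiction.

(c) Choose $v\notin C-X$, and take sequences as in (6).

Suppose first that $(c_j)$ is unbounded. Since $d(c_j)$ is bounded, Lemma 2 applies to a subsequence. It gives an escaping sequence $(x_m)$ with
$$\limsup_m\langle x_m,y_n\rangle\le\sigma_{F_k}(y_n)-\langle s,y_n\rangle.$$

Suppose instead that $(c_j)$ is bounded, so that it lies in some $F_k$. The bounded sequence $(z_j)$ has no weak cluster point, since such a point $z$ would satisfy $z\in X$ and $v+z\in F_k$. Passing to a subsequence, we have $\|z_j\|\to\rho>0$. Fact (C) then gives an escaping sequence $(x_m)$ in $X$ with
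$$\rho\,\limsup_m\langle x_m,y_n\rangle\le\sigma_{F_k}(y_n)-\langle v,y_n\rangle.$$

In each case the right side has upper limit at most $0$, by Theorem 2 and fact (A). Since $\langle x_m,y_n\rangle\ge0$, condition (1) follows. q.e.d.

Theorems 1 and 3(c) prove part 1 of the Proposition, and with it the "only if" half of part 2. Theorem 3(a) and 3(b) are the "only if" halves of parts 3 and 4.

## Appendix B

Counterexamples 1–4 complete the proof of the Proposition. For an escaping sequence $(x_m)$ in $E$, let $p_n(u)$ be the distance from $u$ to the closed convex cone generated by $\{x_m\mid m\ge n\}$. These functions are continuous and sublinear, and
$$0\le p_n\le p_{n+1}\le\|\cdot\|,\qquad p_n(x_m)=0\ \ (m\ge n),\qquad\sup_np_n(u)>0\ \ (u\ne0).\tag{7}$$
For an escaping sequence $(y_n)$ in $E^*$, the letter $P$ denotes the dense cone of fact (B).

**Counterexample 1.** *Let $X$ be linked. There is a closed convex cone $K$ such that $K\cap X=\{0\}$ and $K-X$ is dense. Hence $g=\delta_K$ gives $S=\{0\}$ and $T=(K-X)^\circ=\{0\}$.*

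Take escaping sequences satisfying (1). After passing to a subsequence of $(x_m)$, one of two cases holds.

- *Case I:* $(x_m)$ is weakly null. Put $R=1$.
- *Case II:* some $f\in E^*$ satisfies $\langle x_m,f\rangle\ge1$ for all $m$. Put $R=\|f\|$.

Let $\theta_n=1/(nR)$ and $a_0=0$. We construct a subsequence $(\eta_n)$ of $(y_n)$, vectors $a_n\in X$ and $w_n\in P\cap\mathbb B$, and functionals $f_n$ with $\|f_n\|\le R$. They determine the numbers
$$A_n=1+\max_{k<n}\|a_k\|,\qquad M_n=n4^nA_n,$$
and the continuous sublinear functions
$$\varphi_n(u)=p_n(u)+M_n\langle u,\eta_n\rangle-\theta_n\langle u,f_n\rangle\ \le\ 2\|u\|+M_n\langle u,\eta_n\rangle.\tag{8}$$
The construction will ensure that
$$M_n\langle a_k,\eta_n\rangle\le1\ \text{ and }\ \langle w_k,\eta_n\rangle\le0\quad(1\le k<n),\qquad\langle w_n,\eta_n\rangle\le-\tfrac12,\tag{9}$$
$$\limsup_m\varphi_n(x_m)\le0,\qquad\varphi_k(a_n)\le-1\quad(1\le k\le n).\tag{10}$$
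Note that (8) and (9) imply
$$\varphi_n(a_k)\le2A_n\qquad(0\le k<n).\tag{11}$$

*Step $n$.* The numbers $A_n$ and $M_n$ are already determined. Choose $\eta_n$ so far along the given sequence that the inequalities in (9) for $k<n$ hold and
$$M_n\limsup_m\langle x_m,\eta_n\rangle<\theta_n/2.$$
This is possible by fact (A), the definition of $P$, and (1). Then choose $w_n$ as in (9), using the density of $P$.

Put $t_n=10A_n/\theta_n$. By (10) for the earlier indices, there is $m\ge n$ with
$$M_n\langle x_m,\eta_n\rangle\le\theta_n/2,\qquad t_n\varphi_k(x_m)\le1\quad(1\le k<n).$$
In Case I, let $f_n$ be a unit functional with $\langle x_m,f_n\rangle=1$. In Case II, let $f_n=f$. In both cases $\varphi_n(x_m)\le-\theta_n/2$. The first inequality in (10) follows from weak convergence in Case I, and from the choice of $\eta_n$ in Case II.

Set $a_n=2a_{n-1}+t_nx_m$. Sublinearity gives $\varphi_k(a_n)\le-2+1=-1$ for $k<n$. By (11), $\varphi_n(a_n)\le4A_n-5A_n\le-1$. This completes the step.

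Now define
$$K=\{u\mid\varphi_n(u)\le0\text{ for all }n\}.$$
If $u\in K\cap X$, then $\langle u,\eta_n\rangle\ge0$, so $p_n(u)\le\|u\|/n$ for all $n$. By (7), $u=0$.

To prove density, put $e=\sum_{k\ge1}4^{-k}w_k$. By (9), $\langle e,\eta_n\rangle\le-4^{-n}/6$. Take $v\in P$ and $\tau>0$, and let $u=v+\tau e$. By (8),
$$\varphi_n(u)\le2\|u\|-\tau nA_n/6\qquad\text{for all large }n.$$
Hence $t=\max\{0,\sup_n\varphi_n(u)\}$ is finite. Since $A_n\ge1$, there is also an $N\geq1$ with $\varphi_n(u)+2tA_n\le0$ for all $n>N$.

It follows that $\varphi_n(u+ta_N)\le0$ for all $n$: use (10) when $n\le N$, and (11) when $n>N$. Thus $u\in K-X$. Such vectors $u$ are dense in $E$. q.e.d.

A closed subspace need not have a quasi-complement that is a subspace [14]. The following lemma implies that a cone can always serve instead.

**Lemma 3.** *The dual of every infinite-dimensional Banach space $Z$ contains an escaping sequence.*

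**Proof.** Suppose first that some weak\* null sequence in $Z^*$ is not weakly null. Passing to a subsequence and normalizing, we obtain a weak\* null sequence of unit vectors $y_n$ and some $\zeta\in Z^{**}$ with $\zeta(y_n)\ge1$ for all $n$.

The map $U:\ell^1\to Z^*$ given by $Ut=\sum t_ny_n$ is the adjoint of an operator $Z\to c_0$, so it is weak\* continuous. For $t\ge0$ we have $\|t\|_1\le\|\zeta\|\,\|Ut\|$. Therefore each cone
$$Y_N=\{Ut\mid t\ge0,\ t_n=0\text{ for }n<N\}$$
meets closed balls in weak\* compact sets, and is closed by the Krein–Šmulian theorem. If $y$ belongs to every $Y_N$, then $y=Ut^N$, where the vectors $t^N$ are bounded in $\ell^1$ and vanish before coordinate $N$. They are weak\* null, so $y=0$. Thus $(y_n)$ is escaping.

Suppose instead that all weak\* null sequences in $Z^*$ are weakly null. Then weakly Cauchy sequences in $Z^*$ converge weakly. Rosenthal's theorem says that every bounded sequence has a subsequence that is weakly Cauchy or equivalent to the $\ell^1$ basis [2]. So $Z^*$ either is reflexive or contains $\ell^1$.

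In both cases $Z$ has an infinite-dimensional separable quotient. In the reflexive case, take the quotient by the annihilator of a separable infinite-dimensional subspace of $Z^*$. In the other case, use the theorem of Hagler and Johnson that such a quotient exists whenever $Z^*$ contains an unconditional basic sequence ([10]; see also [3]).

Let $(z_j)$ be dense in this quotient, and choose unit functionals $y_n$ on the quotient that vanish at $z_1,\dots,z_n$. Regarded as elements of $Z^*$, they are escaping by fact (B). q.e.d.

**Counterexample 2.** *If $X$ is a vector space, the conclusion of Counterexample 1 holds.*

If $X$ has finite dimension or finite codimension, take a closed complement $K$. Otherwise $X$ contains a normalized basic sequence, and $Y=X^\perp=(E/X)^*$ contains an escaping sequence by Lemma 3. All the pairings in (1) vanish, so $X$ is linked. q.e.d.

**Counterexample 3.** *If $X\ne E$ and $X$ contains an escaping sequence, there is a $g$ with $S=\{0\}$ and $T=\emptyset$.*

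We first find a nonzero $y_0\in Y$ and an escaping sequence $(x_m)$ in $X$ such that
$$\langle x_m,y_0\rangle\to0.\tag{12}$$
If $X\cap\mathbb B$ is weakly compact, the given sequence is weakly null, and any nonzero $y_0\in Y$ will do. Otherwise we combine the support point argument of Phelps [18] with a construction of James [12].

The weak\* closure of $X\cap\mathbb B$ in $E^{**}$ contains some $\zeta_0\notin E$. Take $u\in E\setminus X$. The continuous function
$$t\mapsto\inf\{(\zeta_0+tu)(y)\mid y\in Y,\ \|y\|=1\}$$
is nonnegative at $0$ and negative for large $t$. So the infimum is $0$ for some $\zeta_1=\zeta_0+tu\notin E$.

Let $0<\varepsilon<\operatorname{dist}(\zeta_1,E)$, and take a unit vector $y_1\in Y$ with $\zeta_1(y_1)\le\varepsilon/2$. Ekeland's variational principle [22] gives $y_0\in Y$, with $\|y_0-y_1\|\le1/2$, that minimizes $\zeta_1+\varepsilon\|\cdot-y_0\|$ over $Y$. By the subdifferential sum rule, $y_0$ minimizes over $Y$ some $\zeta\in E^{**}$ with $\|\zeta-\zeta_1\|\le\varepsilon$. Thus
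$$y_0\ne0,\qquad\zeta\notin E,\qquad\zeta\ge0\text{ on }Y,\qquad\zeta(y_0)=0.$$

Rescale so that $\|\zeta\|=1$. If $f\in E^*$ is at most $1$ on $X\cap\mathbb B$, the sandwich theorem applied to $f-\|\cdot\|\le\delta_X$ gives $y\in Y$ with $\|f+y\|\le1$. Hence $\zeta(f)\le1$. By the bipolar theorem, $\zeta$ lies in the weak\* closure of $X\cap\mathbb B$.

Choose $\Phi\in E^{***}$ that vanishes on $E$ and has $\Phi(\zeta)=2$. Using Goldstine's theorem and the preceding paragraph, alternately choose $f_m\in E^*$ and $z_m\in X\cap\mathbb B$ such that
$$\|f_m\|\le\|\Phi\|,\qquad\zeta(f_m)>1,\qquad|\langle z_j,f_m\rangle|<1/m\quad(j<m),$$
$$\langle z_m,f_j\rangle>1\quad(j\le m),\qquad\langle z_m,y_0\rangle<1/m.$$
A weak cluster point $z$ of $(z_m)$ would satisfy $\langle z,f_j\rangle\ge1$ for all $j$. It would also lie in the closed span of the $z_m$, on which $f_j\to0$ pointwise. So there is no such point. Since $\|z_m\|\ge1/\|\Phi\|$, fact (C) yields (12).

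Now rescale so that $\|y_0\|=3$, and choose a unit vector $e$ with $\langle e,y_0\rangle\le-2$. Put
$$\varphi(u)=\langle u,y_0\rangle+\sum_{n\ge1}2^{-n}p_n(u),\qquad K=\{u\mid\varphi(u)\le0\}.$$
By (7), $\varphi$ is positive on $X\setminus\{0\}$, so $K\cap X=\{0\}$. By (7) and (12), the positive numbers $\varepsilon_m=\varphi(x_m)$ tend to $0$. Since $\varphi(e)\le-1$, we have $x_m+\varepsilon_me\in K$.

The uniform boundedness principle gives $\ell\in E^*$ for which $\langle x_m,\ell\rangle/\varepsilon_m$ is unbounded below. Let $g=\ell+\delta_K$. Then $S=\{0\}$ and $D=\ell+K^\circ$. If $\ell+b\in Y$ with $b\in K^\circ$, then
$$\langle x_m,\ell\rangle\ge-\langle x_m,b\rangle\ge\varepsilon_m\langle e,b\rangle\qquad\text{for all }m,$$
contrary to the choice of $\ell$. Hence $T$ is empty. q.e.d.

**Counterexample 4.** *If $X\ne\{0\}$ and $Y$ contains an escaping sequence $(y_n)$, there is a $g$ with $S=\emptyset$ and $T=\{0\}$.*

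Take $x_0\in X$ and $f\in E^*$ with $\langle x_0,f\rangle=1$. By fact (A), we may pass to a subsequence with $n\langle x_0,y_n\rangle\le1/2$. Put
$$K=\{u\mid n\langle u,y_n\rangle\le\langle u,f\rangle\text{ for all }n\}.$$
If $v\in P$, then $v+tx_0\in K$ for large $t$. So $K-X$ is dense.

For each $u\in K-X$, the sequence $n\langle u,y_n\rangle$ is bounded above. By the uniform boundedness principle, there is therefore some $u_0\notin K-X$. For $g=\delta_{K-u_0}$ we obtain $S=\emptyset$, $D=K^\circ$, and $T=(K-X)^\circ=\{0\}$. q.e.d.

The Proposition is now proved. The last two examples justify remarks made in Section 2.

**Counterexample 5.** *Both $X$ and $Y$ can contain escaping sequences while $X$ is neither linked nor a vector space.*

Let $J$ be James's space [11] of null sequences with finite norm
$$\|u\|=\sup_{i_1<\dots<i_k}\Big(\sum_{j<k}(u_{i_j}-u_{i_{j+1}})^2\Big)^{1/2}.$$
It has codimension one in its bidual, and the finitely supported sequences are dense in it. The coordinate functionals and the vectors $s_m=e_1+\dots+e_m$ have norm one. Give $E=\mathbb R\times J$ the maximum norm, and let
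$$X=\{(t,u)\mid\|u\|\le t,\ u_n\ge0\text{ for all }n\}.$$
This cone is not a vector space. The vectors $(1,s_m)\in X$ have no weak cluster point, so they have an escaping subsequence. The coordinate functionals $(t,u)\mapsto u_n$ lie in $Y$ and are escaping by fact (B).

Let $\zeta_0\in E^{**}$ be a weak\* cluster point of $(3,s_m)$. If $(\tau,w)\in\mathbb B$ and $w$ is finitely supported, then $(3+\tau,s_m+w)\in X$ for large $m$. Consequently $\zeta_0(y)\ge\|y\|$ for all $y\in Y$.

Suppose that escaping sequences $(x_m)$ in $X$ and $(y_n)$ in $Y$ satisfy (1), and let $\zeta\in E^{**}$ be a weak\* cluster point of $(x_m)$. Every unit vector of $X$ has first coordinate $1$, so $\zeta\ne0$. By fact (A), $\zeta\notin E$, and hence $E^{**}=E\oplus\mathbb R\zeta$. Now $(y_n)$ is weak\* null, and $\zeta(y_n)\to0$ by (1). So $(y_n)$ is weakly null, which contradicts $\zeta_0(y_n)\ge1$. q.e.d.

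**Counterexample 6.** *A finite-dimensional problem can fail to split although neither it nor its dual is regular.*

Let $X=\mathbb R^2$. Put $g(a,b)=b^2/(1-a^2)$ for $|a|<1$, put $g(\pm1,0)=0$, and let $g=\infty$ elsewhere. This function is closed and convex. We have $0^+C=\{0\}$, $D=\mathbb R^2$ and $Y=\{0\}$, so neither problem is regular. The set $S=C$ is unbounded, so the problem does not split. q.e.d.

## References

1. T. Ajayi, A. Gupte, A. Khademi and A. J. Schaefer, On strong duality, theorems of the alternative, and projections in conic optimization, arXiv:2009.06550.
2. F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, 2006.
3. S. A. Argyros, P. Dodos and V. Kanellopoulos, Unconditional families in Banach spaces, *Math. Ann.* 341 (2008).
4. M. Avriel and A. C. Williams, On the primal and dual constraint sets in geometric programming, *J. Math. Anal. Appl.* 32 (1970).
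5. F. E. Clark, Remark on the constraint sets in linear programming, *Amer. Math. Monthly* 68 (1961).
6. J. Dieudonné, Sur la séparation des ensembles convexes, *Math. Ann.* 163 (1966).
7. R. J. Duffin, Clark's theorem on linear programs holds for convex programs, *Proc. Nat. Acad. Sci. USA* 75 (1978).
8. E. Ernst and M. Volle, Zero duality gap for convex programs: a generalization of the Clark–Duffin theorem, *J. Optim. Theory Appl.* 158 (2013).
9. J. C. Ferrando, J. Kąkol, M. López-Pellicer and W. Śliwa, On the separable quotient problem for Banach spaces, arXiv:1709.09646.
10. J. Hagler and W. B. Johnson, On Banach spaces whose dual balls are not weak\* sequentially compact, *Israel J. Math.* 28 (1977).
11. R. C. James, A non-reflexive Banach space isometric with its second conjugate space, *Proc. Nat. Acad. Sci. USA* 37 (1951).
12. R. C. James, Weak compactness and reflexivity, *Israel J. Math.* 2 (1964).
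13. V. L. Klee, Separation properties of convex cones, *Proc. Amer. Math. Soc.* 6 (1955).
14. J. Lindenstrauss, On subspaces of Banach spaces without quasicomplements, *Israel J. Math.* 6 (1968).
15. G. W. Mackey, Note on a theorem of Murray, *Bull. Amer. Math. Soc.* 52 (1946).
16. F. J. Murray, Quasi-complements and closed projections in reflexive Banach spaces, *Trans. Amer. Math. Soc.* 58 (1945).
17. E. L. Peterson, The complementary unboundedness of dual feasible solution sets in convex programming, Discussion Paper 165, Northwestern University, 1975; *Math. Programming* 12 (1977), 392–405.
18. R. R. Phelps, Weak\* support points of convex sets in $E^*$, *Israel J. Math.* 2 (1964).
19. S. M. Robinson, Regularity and stability for convex multivalued functions, *Math. Oper. Res.* 1 (1976).
20. S. A. Saxon and A. Wilansky, The equivalence of some Banach space problems, *Colloq. Math.* 37 (1977).
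21. S. P. Schurr, A. L. Tits and D. P. O'Leary, Universal duality in conic convex optimization, *Math. Programming* 109 (2007).
22. C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
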